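# Nearly Tight Bounds on Worst-Client Sensitivity for Non-Convex Certified Unlearning via Amplified Fingerprints

Claude

*Autonomous unpublished manuscript*

## Abstract

Checkpoint-based methods for certified decentralized unlearning add noise in proportion to the model sensitivity, the distance between the models trained with and without one client. Without convexity, the bounds they take from SGD stability grow exponentially with the length of training. We show that in high dimension this growth cannot be removed by a finer analysis or by a different training algorithm.

Consider $N$ clients with nonnegative 1-smooth losses on $\mathbb R^d$, whose initial values and gradient heterogeneity are at most 1. Take any algorithm that, with probability at least $1/2$, returns a model with gradient norm at most $\alpha$ and loss at most 2. For every fixed $\eta\in(0,1/2)$, large $N$ and $d$, and small $\alpha$, a sensitivity bound that holds for every client with failure probability $\beta\le 1/(8N)$ is at least
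$$\frac1{8N}\min\Big\{N,\ d^{1/2-\eta},\ e^{\tilde\Omega(\alpha^{-2})}\Big\}.$$
Gradient descent matches the exponent up to logarithmic factors. The other two terms are attained up to factors of $d^\eta$, $\mathrm{poly}(1/\alpha)$ and $\sqrt{\log(1/\beta)}$. The proof constructs losses on which every such model, together with the whole unit ball around it, can be traced to one client. We derive limits on checkpoint selection for the worst single request and for adaptively ordered sequential requests.

## 1. Introduction

In federated and decentralized learning, many clients train one model together, and any of them may later invoke the right to be forgotten. Retraining after each request is expensive. Certified unlearning asks for a cheaper procedure whose output is statistically indistinguishable from a retrained model (Guo et al., 2020; Sekhari et al., 2021).

A standard approach bounds the *model sensitivity* and adds Gaussian noise on that scale. TRACE-DU (Wu et al., 2026a) tracks a sensitivity estimate along the decentralized training trajectory. On a request it returns to the last checkpoint whose estimate is below a threshold, perturbs that checkpoint, and resumes training. For $L$-smooth non-convex losses, every local step of size $\gamma$ multiplies the estimate by the stability factor $1+\gamma L$ of Hardt et al. (2016). Reaching gradient norm $\alpha$ can take order $\alpha^{-2}$ steps, so this type of analysis gives sensitivity $e^{O(\alpha^{-2})}/N$. For convex losses it gives $O(\alpha^{-2})/N$.

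One might hope to close this gap by reading more information from the trajectory, or by changing the training through regularization, rounding, randomization or a better topology. We prove that in high dimension none of these can close it for all clients. The proof rests on three observations.

**(1). An accurate model carries a faint fingerprint.** Any rough estimate of the clients' mean vector correlates with a direction that only one client knows. The correlation is of order $1/N$, so a tiny displacement erases it. This is compatible with the stability of convex training.

**(2). A smooth loss can amplify the fingerprint.** Our loss makes the model store the results of repeatedly applying an expanding map to such an estimate. An algorithm may perturb or round every intermediate result. However, the inverse map is a contraction. Decoding backwards therefore gives one rough estimate that is almost constant on a large ball around the model, and the entire ball carries its fingerprint.

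**(3). Redundant links protect the amplifier.** An algorithm could break a single chain of maps at a small cost in loss. We place the maps on a depth-robust graph, where a long path survives the failure of a constant fraction of the nodes. This gives the nearly optimal exponent.

**Our Contributions.** The losses below satisfy Assumption 3.1. A model is *useful* if its gradient norm is at most $\alpha$ and its loss is at most twice the bound on the initial loss.

- We construct losses in dimension about $N^{2+\eta}$ on which the unit ball around every useful model, at accuracy about $1/\sqrt{\log N}$, is traceable to a single client (Theorem 4.4).
- We prove the sensitivity lower bound in the abstract for all randomized algorithms and all couplings of their randomness, at failure probability at most $1/(8N)$ (Theorem 4.5). We also give nearly matching upper bounds (Theorem 4.6).
- On these losses, any sound rule that certifies a prefix of the trajectory at a threshold of at most 1 sends some client back to before the first useful checkpoint (Corollary 4.7). In dimension about $N^{3+\eta}$, an adaptive order of requests forces this at every request (Theorem 4.8).

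## 2. Related Work

**Certified Unlearning** Rewinding with a bound from SGD stability appears in SIFU (Fraboni et al., 2024), Rewind-to-Delete (Mu and Klabjan, 2025) and TRACE-DU. All three have exponential factors in the general non-convex case. The decentralized Newton-type method of Wu et al. (2026b) assumes convexity. Benarroch et al. (2026) and Heinzler et al. (2026) reduce noise through data-dependent sensitivity, and Regehr et al. (2026) study the optimal utility for strongly convex losses. Other methods inject noise during training and compare distributions directly (Ullah et al., 2021; Chien et al., 2024). They do not need a sensitivity bound, and our results do not exclude them.

**Stability Lower Bounds** Earlier lower bounds in continuous optimization concern particular methods, such as SGD (Zhang et al., 2022) and Nesterov acceleration (Attia and Koren, 2021), or convex problems (Chen et al., 2018; Ahn et al., 2022). Fleming and Yoshida (2024) bound the sensitivity of all algorithms for certain discrete problems. We know of no earlier exponential lower bound on deletion sensitivity that covers all algorithms for smooth non-convex training. Table 1 summarizes the comparison.

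*Table 1.* Sensitivity needed to obtain an $\alpha$-useful model, at failure probability $\beta$.

| Source | Algorithm | Losses | Sensitivity |
|---|---|---|---|
| Hardt et al. (2016) | gradient descent | convex | $O(\alpha^{-2})/N$ |
| Hardt et al. (2016) | gradient descent | non-convex | $e^{O(\alpha^{-2})}/N$ |
| Theorem 4.6 | noisy descent with shrinkage | non-convex | $O(\alpha^{-3}\sqrt{d\ln(4/\beta)})/N$ |
| Theorem 4.5, $\beta\le 1/(8N)$ | **every algorithm** | non-convex | $\ge\min\{N,d^{1/2-\eta},e^{\tilde\Omega(\alpha^{-2})}\}/(8N)$ |

**Fingerprinting and Memorization** Tracing an accurate estimate to one of its inputs is the fingerprinting method (Boneh and Shaw, 1998; Bun et al., 2014; Dwork et al., 2015). Attias et al. (2024) use it to prove memorization in convex learning. Our new step is to make the accusation of a particular client survive a constant displacement of the model.

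## 3. Preliminaries

**Decentralized Learning** Let $\mathcal I$ be a set of $N$ clients with losses $f_i$, and let $\mathcal I_c=\mathcal I\setminus\{c\}$. For nonempty $J\subseteq\mathcal I$, write $f_J=|J|^{-1}\sum_{i\in J}f_i$. Norms are Euclidean, $\mathbb B(x,r)$ is a closed ball, and $\mathbb B=\mathbb B(0,1)$.

**Assumption 3.1** (Admissible losses). Each $f_i:\mathbb R^d\to[0,\infty)$ has a 1-Lipschitz gradient and satisfies $f_i(0)\le1$. Moreover, $\|\nabla f_i(x)-\nabla f_j(x)\|\le1$ for all $x,i,j$.

For smoothness $L$ and initial loss $\Delta$, this amounts to measuring distances in units of $\sqrt{\Delta/L}$ and gradients in units of $\sqrt{L\Delta}$.

**Definition 3.2.** A model $x$ is *$\alpha$-useful* for a loss $f$ if $\|\nabla f(x)\|\le\alpha$ and $f(x)\le2$.

Any descent method started at the origin meets the second condition.

A learning algorithm $\mathcal A$ is any measurable randomized map from a list of losses to a model. Its computation and communication are unrestricted, so our lower bounds cover every topology and every number of local steps. A random object is *computed from $J$* if its conditional law, given all the losses, depends only on $(f_j)_{j\in J}$.

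**Decentralized Unlearning** Let $\tilde x_c$ be the model released when client $c$ leaves. Client-wise $(\epsilon,\delta)$-unlearning requires, for every instance and every measurable $W$,
$$\mathbb P(\tilde x_c\in W)\le e^\epsilon\,\mathbb P(\mathcal A(\mathcal I_c)\in W)+\delta,\tag{1}$$
together with the reverse inequality.

**Definition 3.3.** $\mathcal A$ has *sensitivity $(s,\beta)$* if, for every admissible $N$-client instance and every $c$, some coupling of the two outputs satisfies
$$\mathbb P\big(\|\mathcal A(\mathcal I)-\mathcal A(\mathcal I_c)\|>s\big)\le\beta.$$
Let $\mathcal S^*(N,d,\alpha,\beta)$ be the infimum of such $s$ over algorithms whose output is $\alpha$-useful for $f_{\mathcal I}$ with probability at least $1/2$ on every such instance.

The coupling may depend on the instance and on $c$. Sharing a random seed is a special case. In a certificate, $\beta$ is added to $\delta$ (Wu et al., 2026a, Definition 3.4), and $\delta$ is normally far below $1/N$.

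## 4. Our Method

### 4.1. Sensitivity Bounds via Amplified Fingerprints

**Two Building Blocks.** The first is a bounded smooth map with a contracting inverse. It enlarges the dimension by a factor that is only logarithmic in the expansion.

**Lemma 4.1.** *There is an absolute constant $C_1$ with the following property. Let $\lambda\ge2$ and $m\ge1$ be integers, and put $k=2048\lambda^2$, $M=k^3$ and $\kappa=\lceil C_1\ln k\rceil$. There are a $C^2$ map $\Phi:\mathbb R^m\to\mathbb R^{\kappa m}$ and a Borel map $\psi:\mathbb R^{\kappa m}\to\mathbb B$ such that:*

*(a) $\|\Phi(a)\|\le\frac12$, $\|D\Phi(a)v\|\le M\|v\|$ and $\|D^2\Phi(a)[v,v]\|\le M\|v\|^2$ for all $a,v$.*

*(b) $\psi(\Phi(a))=a$ for $a\in\mathbb B$, and $\psi$ is $(2/\lambda)$-Lipschitz on every set of diameter at most $1/M$ that meets $\Phi(\mathbb B)$.*

The second is a depth-robust graph (Erdős et al., 1975; Alwen et al., 2018).

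**Lemma 4.2.** *For large $T$ there is a directed graph on $\{1,\dots,T\}$, with edges $v\to t$ only for $v<t$ and with in- and out-degrees $O(\log T)$, in which every set of at least $3T/4$ nodes contains a directed path with at least $T/4$ nodes.*

**Loss Construction.** Fix $\eta\in(0,1)$, a number of clients $n$, and an integer $q\ge1$. Set
$$b=\lceil\ln\ln n\rceil,\qquad T=\Big\lfloor\frac{\eta\ln n}{6\ln b}\Big\rfloor,\qquad \lambda=2b^{1+\lceil100/\eta\rceil}.$$
Take $M$ and $\kappa$ from Lemma 4.1, and set
$$\tau=\frac1{2bM},\quad \mu=\frac{\tau^2}{60},\quad \nu=\frac{\mu}{8MT},\quad m=n+\big\lceil512\,n^2\nu^{-4}(q+T)\big\rceil.$$
Throughout, $n$ is large in terms of $\eta$ alone. Then the degrees in Lemma 4.2 are at most $b^2-1$, and
$$\kappa\le b,\qquad M\le b^{O(1/\eta)},\qquad \nu\ge(\ln n)^{-2},\qquad (2b/\lambda)^{T/8-1}\le n^{-2}\le\frac{\nu^2}{8n}.\tag{2}$$
The last chain uses $T/8-1\ge\eta\ln n/(50\ln b)$.

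Node $t$ has a block of variables $a_t\in\mathbb R^{m_t}$, where $m_t=m+\kappa\sum_{v\to t}m_v$. Let $\Phi_t,\psi_t$ be the maps of Lemma 4.1 in dimension $m_t$. For a data vector $z\in\mathbb R^m$ with $\|z\|\le2$, the target of node $t$ is the concatenation
$$\Gamma_t(a;z)=\frac1b\Big(\frac z4,\ \big(\Phi_v(a_v)\big)_{v\to t}\Big),\qquad\text{so that }\|\Gamma_t\|\le\tfrac12 .$$

A scalar variable $\theta$ switches the targets on one at a time. Let $\chi(r)=6r^5-15r^4+10r^3$ on $[0,1]$, extended by 0 to the left and by 1 to the right. It is $C^2$, with $0\le\chi'\le2$ and $|\chi''|\le6$. Define
$$\chi_t(\theta)=\chi(\theta-t+1),\qquad h(\theta)=\int_\theta^\infty\big(1-\chi(r-T)\big)dr,\qquad \ell(r)=\sqrt{1+\|r\|^2}-1,$$
$$F(a,\theta;z)=\mu h(\theta)+\sum_{t=1}^T\ell\big(a_t-\chi_t(\theta)\Gamma_t(a;z)\big).\tag{3}$$

All of this is deterministic and public. Only the data are random. Draw a uniformly random orthonormal frame $u,g_1,\dots,g_n$ in $\mathbb R^m$, and give client $i$ the vector $z_i=u+\nu g_i$ and the loss
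$$f_i(x)=\frac{F(Rx;z_i)}{2\mu T},\qquad R=\sqrt{\frac{2\mu T}{5M^2}}.\tag{4}$$
We write $Rx=(a,\theta)$. By induction $m_t\le mb^{3t}\le mn^{\eta/2}$, so the dimension is $1+\sum_tm_t\le qn^{2+\eta}$. By (2), we can choose $C=C(\eta)$ so that
$$\alpha_n:=(\ln n)^{-1/2}(\ln\ln n)^{-C}\le\sqrt{\mu/(160M^2T)}.\tag{5}$$

**Lemma 4.3.** *The losses (4) are admissible. If $x$ is $\alpha_n$-useful for a convex combination of them, then at least $3T/4$ nodes are* intact*, meaning that $\|a_t-\Gamma_t(a;u)\|\le\tau$.*

**Tracing.** Decoding backwards along a path of intact nodes gives our central result.

**Theorem 4.4.** *Fix $\eta\in(0,1)$. Let $n\ge n_0(\eta)$, let $q\ge1$ be an integer, and let $d\ge qn^{2+\eta}$. There are random admissible losses $f_1,\dots,f_n$ on $\mathbb R^d$ and random Borel sets $\mathcal R_{J,c}\subseteq\mathbb R^d$, for $c\in J\subseteq\{1,\dots,n\}$, determined by these losses, such that:*

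*(i) Always, for every $x$ that is $\alpha_n$-useful for some convex combination of the losses and for every nonempty $J$, there is $c\in J$ with $\mathbb B(x,1)\subseteq\mathcal R_{J,c}$.*

*(ii) Any model computed from $J\setminus\{c\}$ lies in $\mathcal R_{J,c}$ with probability at most $e^{-q}$.*

**Sensitivity Bounds.** Replicating clients turns tracing into a lower bound.

**Theorem 4.5.** *For every $\eta\in(0,1/2)$ there are $C',N_0,\alpha_0>0$ such that, for $N,d\ge N_0$, $\alpha\le\alpha_0$ and $\beta\le1/(8N)$,*
$$\mathcal S^*(N,d,\alpha,\beta)\ge\frac1{8N}\min\Big\{N,\ d^{1/2-\eta},\ \exp\Big(\frac{1}{\alpha^2\ln^{C'}(1/\alpha)}\Big)\Big\}.$$

Each of the three terms is nearly attained.

**Theorem 4.6.** *There is an absolute constant $C_2$ such that, for all $N\ge2$, $d\ge1$ and $\alpha,\beta\in(0,1)$,*
$$\mathcal S^*(N,d,\alpha,\beta)\le\frac1N\min\Big\{\frac{7N}{\alpha},\ \frac{C_2\sqrt{d\ln(4/\beta)}}{\alpha^{3}},\ 2^{\lceil4/\alpha^2\rceil}\Big\}.$$

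Thus, for $\beta\le1/(8N)$ and for $N$ and $d$ large in terms of $\alpha$, the optimal sensitivity is $e^{\tilde\Theta(\alpha^{-2})}/N$. Plain gradient descent attains it.

Gaussian noise calibrated to sensitivity $s$ has norm at least of order $s\sqrt d/\epsilon$. At constant $\epsilon$, keeping this norm bounded therefore requires
$$N\gtrsim\min\{d^{1-\eta},\ \sqrt d\,e^{\tilde\Omega(\alpha^{-2})}\}.$$
For convex losses, about $\sqrt d/\alpha^2$ clients suffice.

**Checkpoint Selection.** A trajectory-aware scheme need not have a worst-case sensitivity bound, since it can inspect the run before choosing a checkpoint. We treat such schemes directly.

Let any training algorithm produce checkpoints $x^0,\dots,x^{t_u}$. For each $c$, let $\omega_c^0,\dots,\omega_c^{t_u}$ be reference models computed from $\mathcal I_c$, such as a retraining run with the same seed. An arbitrary rule selects indices $U_c\le t_u$. Call the scheme *$(s,\beta)$-sound* if, for every admissible instance and every $c$,
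$$\mathbb P\big(\|x^t-\omega_c^t\|\le s\ \text{ for all }t\le U_c\big)\ge1-\beta.$$
Applying a threshold to a valid, nondecreasing sensitivity estimate gives such a rule.

By *recovery* we mean decentralized gradient descent on $\mathcal I_c$, started at $x^{U_c}+Z$. Here $Z$ is independent noise with a fixed law. The step sizes are at most 1. They, the local steps and the doubly stochastic mixing matrices follow a schedule fixed in advance for each $c$.

**Corollary 4.7.** *Fix $\eta\in(0,1)$. There is $C''$ such that, for large $N$, $d\ge N^{2+\eta}$ and $\alpha\le(\ln N)^{-1/2}(\ln\ln N)^{-C''}$, some distribution over admissible instances has the following properties.*

*(a) Consider any $(s,\beta)$-sound scheme with $s\le1$ and $t_u\le\exp(N^{\eta/3})$. With probability at least $1-N\beta-1/N$, there is a client $c$ for which:*

- *none of $x^0,\dots,x^{U_c}$ is $\alpha$-useful for $f_{\mathcal I}$ or for $f_{\mathcal I_c}$;*
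- *the consensus model after $r$ gradient steps of recovery is not $\alpha$-useful for $f_{\mathcal I_c}$ whenever $2^r(s+2/N)\le1$.*

*(b) Consider any $(\epsilon,\delta)$-unlearning method with $\epsilon\le N^{\eta/3}$. With probability at least $1-N\delta-1/N$, every model that is $\alpha$-useful for $f_{\mathcal I}$ is at distance greater than 1 from $\tilde x_c$ for some $c$.*

For a threshold $s=N^{-\Omega(1)}$, part (a) requires $\Omega(\log N)$ recovery steps. At the largest allowed $\alpha$, gradient descent from scratch visits a useful model within $\log N\cdot\mathrm{poly}(\log\log N)$ steps. For the worst client, rewinding then saves at most a $\mathrm{poly}(\log\log N)$ factor in gradient steps.

### 4.2. Extension to Sequential Requests

Part (i) of Theorem 4.4 holds for all retained sets at once. In a slightly larger dimension, part (ii) does too.

**Theorem 4.8.** *Fix $\eta\in(0,1)$, and let $N$ be large and $d\ge3N^{3+\eta}$. Some distribution over admissible instances has the following property. For each $c\in J\subseteq\mathcal I$, let $\mathcal L_{J,c}$ be any list of at most $e^N$ models computed from $J\setminus\{c\}$. With probability at least $1-e^{-N}$, for every nonempty $J$ and every $x$ that is $\alpha_N$-useful for $f_J$, some $c\in J$ satisfies $\mathrm{dist}(x,\mathcal L_{J,c})>1$.*

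Let $\mathcal L_{J,c}$ be the whole reference trajectory for deleting $c$ from $J$, and let $x$ be the first useful checkpoint in the current history. Some remaining client then rules out certifying $x$ at any threshold of at most 1. A party that sees the losses and the history can choose that client as the next to leave. Under this order, no request can keep a certified prefix that contains a useful model.

## 5. Conclusion

For smooth non-convex losses in high dimension, the exponential factor in the SGD stability bound is forced by the problem. Every algorithm that finds stationary points of bounded loss pays it for its worst client, until the dimension or the number of clients caps the bound. Efficient certified unlearning in this regime needs more structure in the losses, a cost guarantee that averages over clients, or a certificate that does not rest on Euclidean sensitivity.

# A. Appendix

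## A.1. Details of Theoretical Results

### A.1.1. Proof of Lemma 4.1

We compress a tensor power by a random projection, in the manner of Baraniuk and Wakin (2009). Let $G:(\mathbb R^{m+1})^{\otimes k}\to\mathbb R^{\kappa m}$ have independent $\mathcal N(0,1/(\kappa m))$ entries. For a fixed tensor $W$, the standard chi-square bounds give
$$\mathbb P\big(\|GW\|>(1+t)\|W\|\big)\le e^{-\kappa mt^2/2},\qquad \mathbb P\big(\|GW\|<\tfrac12\|W\|\big)\le e^{-\kappa m/8}.\tag{6}$$

*Step 1: rank-one tensors.* Let $B$ be the supremum of $\|G(\xi_1\otimes\dots\otimes\xi_k)\|$ over unit vectors $\xi_j$. The unit sphere has a $1/(2k)$-net with at most $(5k)^{m+1}$ points. Apply (6) with $t=2\sqrt k$ to all $k$-tuples of net points. For $C_1$ large, all the resulting norms are at most $1+2\sqrt k$, except with probability $1/4$. Replacing the factors one at a time gives $B\le1+2\sqrt k+B/2$. Hence $B\le6\sqrt k$.

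*Step 2: secants.* Consider triples $(\xi,\zeta,v)$ in which $\xi\ne\zeta$ are unit vectors with $\rho:=\langle\xi,\zeta\rangle\ge0$, and $v=(\xi-\zeta)/\|\xi-\zeta\|$. Put
$$W=\sum_{j=1}^k\xi^{\otimes(j-1)}\otimes v\otimes\zeta^{\otimes(k-j)}=\frac{\xi^{\otimes k}-\zeta^{\otimes k}}{\|\xi-\zeta\|},\qquad \|W\|^2=\frac{1-\rho^k}{1-\rho}\ge1.$$
Let $r_0=1/(48k^{5/2})$. In the maximum of the three Euclidean distances, the set of triples contains an $r_0$-net of size at most $(3/r_0)^{3(m+1)}$. For $C_1$ large, (6) gives $\|GW\|\ge\|W\|/2$ and $\|G\xi^{\otimes k}\|\le3/2$ throughout the net, except with probability $1/4$. Fix a $G$ that satisfies both steps.

Moving a triple to its net point changes $W$ by a sum of $k^2$ rank-one tensors, each of norm at most $r_0$. So $W$ changes by at most $1/48$, and $GW$ changes by at most $Bk^2r_0\le1/8$. Similarly, $G\xi^{\otimes k}$ changes by at most $1/8$. Therefore every triple satisfies
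$$\|GW\|\ge\tfrac12\|W\|-\tfrac1{96}-\tfrac18\ge\tfrac14\|W\|,\qquad\|G\xi^{\otimes k}\|\le2.\tag{7}$$
Every unit vector $\xi$ occurs in some triple.

*Step 3: the map.* Let $\pi(a)=(1,a)/\sqrt{1+\|a\|^2}$ and $\Phi(a)=\frac14G\,\pi(a)^{\otimes k}$. By (7), $\|\Phi\|\le1/2$. Differentiation gives $\|D\pi\,v\|\le\|v\|$ and $\|D^2\pi[v,v]\|\le2\|v\|^2$. By the product rule, the first two derivatives of $\Phi$ are bounded by $B(k^2+k)/4\le M$. This proves (a).

Let $a,a'\in\mathbb B$, and write $\xi=\pi(a)=(\xi_0,\bar\xi)$ and $\zeta=\pi(a')=(\zeta_0,\bar\zeta)$. Then $\rho\ge0$ and $\xi_0\ge1/\sqrt2$. The identity
$$a-a'=\big(\bar\xi-\bar\zeta+(\zeta_0-\xi_0)a'\big)/\xi_0$$
gives $\|a-a'\|\le2\|\xi-\zeta\|$. Also,
$$\|\xi^{\otimes k}-\zeta^{\otimes k}\|^2=2(1-\rho^k)\ge2\big(1-e^{-k\|\xi-\zeta\|^2/2}\big)\ge\min\{1,\ k\|\xi-\zeta\|^2/2\}.$$
Together with (7) and $\sqrt{k/8}=16\lambda$, this yields
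$$\|\Phi(a)-\Phi(a')\|\ge\min\{\tfrac1{16},\ \lambda\|a-a'\|\}.\tag{8}$$

*Step 4: the inverse.* Let $\psi(w)$ be the lexicographically first minimizer of $\|\Phi(a)-w\|$ over $a\in\mathbb B$. This map is Borel, and $\psi(\Phi(a))=a$ by (8).

Let $w,w'$ lie in a set as in (b). Put $a=\psi(w)$, $a'=\psi(w')$ and $V=\Phi(a')-\Phi(a)$. Both $\|\Phi(a)-w\|$ and $\|\Phi(a')-w'\|$ are at most $1/M$. Hence $\|V\|\le3/M<1/16$, and (8) gives $\|V\|\ge\lambda\|a-a'\|$.

Optimality of $a$ on the convex set $\mathbb B$ gives $\langle\Phi(a)-w,\,D\Phi(a)(a'-a)\rangle\ge0$. The Taylor remainder is at most $\frac M2\|a-a'\|^2$. This argument and the symmetric one at $a'$ give
$$\langle\Phi(a)-w,V\rangle\ge-\tfrac12\|a-a'\|^2,\qquad\langle\Phi(a')-w',-V\rangle\ge-\tfrac12\|a-a'\|^2.$$
Adding them,
$$\langle w'-w,V\rangle\ge\|V\|^2-\|a-a'\|^2\ge\tfrac12\|V\|^2.$$
Thus $\lambda\|a-a'\|\le\|V\|\le2\|w-w'\|$. ∎

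### A.1.2. Proof of Lemma 4.2

We use the following result of Alwen et al. (2018; Theorem 4.1 in the arXiv version). For every constant $\varepsilon>0$ there are directed acyclic graphs on $T$ nodes with in-degree $O(\log T)$ in which deleting any $e$ nodes leaves a path with at least $e'$ nodes, whenever $e+e'\le(1-\varepsilon)T$.

Take $\varepsilon=1/5$, $e=\lfloor T/2\rfloor$ and $e'=\lceil T/4\rceil$, and number the nodes in topological order. At most $T/4$ nodes have out-degree above four times the average. Remove their outgoing edges. Any set of at least $3T/4$ nodes contains at least $T/2$ unaffected nodes, and these contain the required path. ∎

### A.1.3. Proof of Lemma 4.3

Write $r_t=a_t-\chi_t\Gamma_t$. We use $\|\nabla\ell\|\le1$ and $0\preceq\nabla^2\ell\preceq I$. At any $\theta$, at most one index $t$ has $\chi_t'$ or $\chi_t''$ nonzero.

*Smoothness.* Differentiate along a unit direction $(\dot a,\dot\theta)$. Out-degrees are at most $b^2$, so Lemma 4.1(a) gives
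$$\sum_t\|D\Gamma_t\dot a\|^2\le M^2,\qquad\sum_t\|D^2\Gamma_t[\dot a,\dot a]\|\le Mb.$$
The derivatives of the residuals are
$$\dot r_t=\dot a_t-\chi_t'\dot\theta\,\Gamma_t-\chi_tD\Gamma_t\dot a,\qquad \ddot r_t=-\chi_t''\dot\theta^2\Gamma_t-2\chi_t'\dot\theta\,D\Gamma_t\dot a-\chi_tD^2\Gamma_t[\dot a,\dot a].$$
Hence
$$|\ddot F|\le2\mu+\sum_t\big(\|\dot r_t\|^2+\|\ddot r_t\|\big)\le2\mu+3(1+M^2)+(3+4M+Mb)\le5M^2.$$
By (4), each $f_i$ is 1-smooth. Also $F\ge0$ and $F(0;z)=\mu h(0)\le2\mu T$, so $f_i\ge0$ and $f_i(0)\le1$.

*Dependence on the data.* Both $r_t$ and its Jacobian $Dr_t$ are 1-Lipschitz in $z$, and $\|Dr_t\|\le M+2$. Since $\|z_i-u\|=\nu$, at every point
$$|F(\cdot;z_i)-F(\cdot;u)|\le T\nu\le\mu T,\qquad\|\nabla F(\cdot;z_i)-\nabla F(\cdot;u)\|\le2MT\nu=\mu/4.\tag{9}$$
Moreover $\nabla f_i(x)=\nabla F(Rx;z_i)/\sqrt{10\mu TM^2}$. So $\|\nabla f_i-\nabla f_j\|\le\sqrt{\mu/(40M^2T)}\le1$, and the losses are admissible.

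*All targets are switched on.* Let $x$ be $\alpha_n$-useful for a convex combination of the losses. From now on $F$ and $r_t$ are evaluated at $z=u$. By (5) and (9),
$$\|\nabla F(a,\theta)\|\le\mu/2,\qquad F(a,\theta)\le5\mu T.$$
If $\theta\le0$, then $\partial_\theta F=-\mu$, which is impossible. Suppose $\theta\in(t-1,t]$ with $1\le t\le T$. Then $\chi_v(\theta)=0$ for all $v>t$, so $a_t$ affects only $r_t$. Therefore
$$\nabla_{a_t}F=\nabla\ell(r_t),\qquad\partial_\theta F=-\mu-\chi_t'(\theta)\langle\nabla\ell(r_t),\Gamma_t\rangle.$$
Since $\chi_t'\|\Gamma_t\|\le1$, we get $\mu\le|\partial_\theta F|+\|\nabla_{a_t}F\|\le\mu/\sqrt2$, which is again impossible. Thus $\theta>T$, and every $\chi_t(\theta)$ equals 1.

*Most nodes are intact.* A node that is not intact contributes at least $\sqrt{1+\tau^2}-1\ge\tau^2/3$ to $F$. There are at most $15\mu T/\tau^2=T/4$ such nodes. ∎

### A.1.4. Proof of Theorem 4.4

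Use the losses (4). If $d$ exceeds their dimension, the losses and the sets ignore the extra coordinates.

*Decoders.* Let $E_{vt}$ extract from a vector in $\mathbb R^{m_t}$ the component for the edge $v\to t$ and multiply it by $b$. Let $E_t$ extract the first component and multiply it by $4b$. Then
$$E_{vt}\Gamma_t(a;u)=\Phi_v(a_v),\qquad E_t\Gamma_t(a;u)=u.$$
Put $\psi_{vt}=\psi_v\circ E_{vt}$. For a directed path $P=(t_1,\dots,t_j)$, define
$$Y_P=E_{t_1}\circ\psi_{t_1t_2}\circ\dots\circ\psi_{t_{j-1}t_j}:\mathbb R^{m_{t_j}}\to\mathbb R^m.$$
These maps do not depend on the data, and there are at most $2^T$ of them. Backward iteration of this kind is the classical way to shadow pseudo-orbits of expanding maps (Katok and Hasselblatt, 1995).

*Fingerprints.* For $c\in J$, let
$$e_{J,c}=z_c-\frac1{|J|-1+\nu^2}\sum_{j\in J\setminus\{c\}}z_j.$$
We have $\langle z_i,z_j\rangle=1$ for $i\ne j$, and $\|z_i\|^2=1+\nu^2$. It follows that $e_{J,c}$ is orthogonal to every $z_j$ with $j\in J\setminus\{c\}$. So it is the projection of $z_c$ onto their orthogonal complement. Its norm is deterministic and at most 2. Summing over $c$ gives
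$$\sum_{c\in J}e_{J,c}=\frac{\nu^2}{|J|-1+\nu^2}\sum_{c\in J}z_c.\tag{10}$$
Define $\mathcal R_{J,c}$ as the set of models $x$, with $Rx=(a,\theta)$, for which some path $P$ with last node $t$ satisfies
$$\|Y_P(a_t)\|\le2\qquad\text{and}\qquad\langle Y_P(a_t),e_{J,c}\rangle\ge\frac{\nu^2}{4n}.$$
Each $f_i$ determines $z_i$, so the losses determine these sets.

*Proof of (ii).* Condition on $(z_j)_{j\in J\setminus\{c\}}$ and on the model. By rotation invariance, $e_{J,c}$ is uniform on a sphere of radius at most 2 in a subspace of dimension at least $m-n$. For a uniform unit vector $\xi\in\mathbb R^p$ and a fixed unit vector $v$, we have $\mathbb P(\langle\xi,v\rangle\ge r)\le e^{-pr^2/2}$ (Ball, 1997, Lemma 2.2). A union bound over paths bounds the probability of lying in $\mathcal R_{J,c}$ by
$$2^T\exp\Big(-\frac{m-n}{2}\Big(\frac{\nu^2}{16n}\Big)^2\Big)\le2^Te^{-q-T}\le e^{-q}.$$

*Proof of (i).* Let $x$ be useful, with $Rx=(a,\theta)$. By Lemmas 4.2 and 4.3, there is a path $P=(t_1,\dots,t_H)$ of intact nodes with $H\ge T/4$.

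**Claim.** If $v\to t$ is an edge between intact nodes, then $\psi_{vt}$ maps $\mathbb B(a_t,\tau)$ into $\mathbb B(a_v,\tau)$ and is $(2b/\lambda)$-Lipschitz on that ball.

Indeed, $\|a_v\|\le\frac12+\tau\le1$ and $\Gamma_t(a;u)\in\mathbb B(a_t,\tau)$. The set $E_{vt}\mathbb B(a_t,\tau)$ therefore contains $\Phi_v(a_v)\in\Phi_v(\mathbb B)$, and its diameter is $2b\tau=1/M$. Lemma 4.1(b) gives the Lipschitz bound and $\psi_{vt}(\Gamma_t(a;u))=a_v$. The image of the ball lies within $(2b/\lambda)2\tau\le\tau$ of $a_v$. This proves the claim.

Put $y_H=a_{t_H}$ and $y_j=\psi_{t_jt_{j+1}}(y_{j+1})$ for $j<H$, and let $y=E_{t_1}y_1$. By the claim, $y_j\in\mathbb B(a_{t_j},\tau)$ for all $j$. In particular,
$$\|y-u\|\le4b\,\|y_1-\Gamma_{t_1}(a;u)\|\le8b\tau\le\tfrac14.$$
So $\langle y,z_i\rangle=1+\langle y-u,z_i\rangle\ge1/2$ for every $i$. By (10), $\sum_{c\in J}\langle y,e_{J,c}\rangle\ge\nu^2/2$. Fix $c\in J$ with
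$$\langle y,e_{J,c}\rangle\ge\frac{\nu^2}{2n}.\tag{11}$$

Now take any $x'\in\mathbb B(x,1)$, with $Rx'=(a',\theta')$. Then
$$\|a'-a\|^2\le R^2\le\tau^2T/30<\tau^2H/2.$$
At least $H/2$ indices satisfy $j>H/2$, so one of them has $a'_{t_j}\in\mathbb B(a_{t_j},\tau)$. Let $P'=(t_1,\dots,t_j)$ and $y'=Y_{P'}(a'_{t_j})$. We also have $y=Y_{P'}(y_j)$, and $y_j$ lies in the same ball. Applying the claim $j-1\ge T/8-1$ times and using (2),
$$\|y'-y\|\le8b\tau\,(2b/\lambda)^{j-1}\le\frac{\nu^2}{8n}.$$
Hence $\|y'\|\le2$. By (11) and $\|e_{J,c}\|\le2$, we get $\langle y',e_{J,c}\rangle\ge\nu^2/(4n)$. Thus $x'\in\mathcal R_{J,c}$. ∎

### A.1.5. Proof of Theorem 4.5

*Parameters.* Take $C'=4C$ with $C$ from (5), and let $n$ be the integer part of the minimum in the statement. Choose $N_0$ and $\alpha_0$ so that $n$ is large and $l:=\ln(1/\alpha)\ge2$. Then $\ln n\le\alpha^{-2}l^{-4C}$ and $\ln\ln n\le2l$. Therefore
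$$\alpha_n^{-1}\le\alpha^{-1}l^{-2C}(2l)^C\le\alpha^{-1},$$
so every $\alpha$-useful model is $\alpha_n$-useful. With $q=\lceil\ln(8n)\rceil$, we have $qn^{2+\eta}\le n^{2+2\eta}\le d$. Apply Theorem 4.4, and write $\mathcal R_j=\mathcal R_{\{1,\dots,n\},j}$.

*Instances.* Partition the $N$ clients into groups $\mathcal C_1,\dots,\mathcal C_n$ of size at most $2N/n$. In the instance $\mathcal D$, every client of $\mathcal C_j$ holds $f_j$. The objective of $\mathcal D$ is a convex combination of $f_1,\dots,f_n$. Obtain $\mathcal D_j$ from $\mathcal D$ by giving the clients of $\mathcal C_j$ the loss $f_{j+1}$ instead, with indices modulo $n$.

Let $\mathcal A$ be as in Definition 3.3, with sensitivity $(s,\beta)$. The instance $\mathcal D_j$ does not involve $f_j$. By Theorem 4.4(ii) and averaging, we can fix a realization of the losses for which
$$\sum_j\mathbb P\big(\mathcal A(\mathcal D_j)\in\mathcal R_j\big)\le ne^{-q}\le\tfrac18.$$

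*Couplings.* Pass from $\mathcal D$ to $\mathcal D_j$ by changing one client at a time. Two consecutive instances coincide once that client is deleted, so two couplings from Definition 3.3 connect their outputs. Over all $j$, this gives a tree of $2N$ couplings rooted at $\mathcal A(\mathcal D)$. Glue them into one joint law. With probability at least $1-2N\beta\ge3/4$,
$$\|\mathcal A(\mathcal D)-\mathcal A(\mathcal D_j)\|\le2|\mathcal C_j|s\le4Ns/n\quad\text{for all }j.$$

With probability at least $\frac12-\frac14-\frac18>0$, these bounds hold, $\mathcal A(\mathcal D)$ is useful, and no $\mathcal A(\mathcal D_j)$ lies in $\mathcal R_j$. On this event, Theorem 4.4(i) gives a $j$ with $\|\mathcal A(\mathcal D)-\mathcal A(\mathcal D_j)\|>1$. Hence $s>n/(4N)$. Finally, $n$ is at least half of the minimum in the statement. ∎

### A.1.6. Proof of Theorem 4.6

In this proof $T$ is a number of gradient steps, and $f$ is the average loss of the participating clients. We use
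$$\|\nabla f_{\mathcal I}-\nabla f_{\mathcal I_c}\|=\|\nabla f_c-\nabla f_{\mathcal I_c}\|/N\le1/N.$$

*First and third terms.* Run $x^{t+1}=x^t-\nabla f(x^t)$ from 0, and return a uniformly random iterate among the first $T=\lceil4/\alpha^2\rceil$. The loss never increases, and $\sum_t\|\nabla f(x^t)\|^2\le2$. So at least half of these iterates are useful, and all have norm at most $\sqrt{2T}$.

Use the same random index in both runs. As in Hardt et al. (2016), their distance satisfies $D_{t+1}\le2D_t+1/N$. The outputs are therefore within $\min\{2^T/N,\,2\sqrt{2T}\}$ of each other, and $2\sqrt{2T}\le7/\alpha$.

*Second term: the algorithm.* We use noisy gradient descent (Bassily et al., 2014), followed by a random shrinkage that converts a small likelihood ratio into a small distance. Let $T=\lceil32/\alpha^2\rceil$ and $\sigma^2=1/(4Td)$. From 0, run
$$x^{t+1}=x^t-\nabla f(x^t)+w^t,\qquad w^t\sim\mathcal N(0,\sigma^2I).$$
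Choose a uniformly random iterate among the first $T$ and project it onto $\mathbb B(0,4\sqrt T)$. Multiply it by $\varrho(U)=\min\{1,4\ln(1/U)\}$, where $U$ is an independent uniform variable on $(0,1)$.

*Usefulness.* Smoothness gives
$$f(x^{t+1})\le f(x^t)-\tfrac12\|\nabla f(x^t)\|^2+\tfrac12\|w^t\|^2.$$
By Markov's inequality, $\sum_{t<T}\|w^t\|^2\le2$ with probability at least $7/8$. On that event every $f(x^t)$ is at most 2, $\sum_{t<T}\|\nabla f(x^t)\|^2\le4$, and $\|x^t\|\le4\sqrt T$. So the projection does nothing, and at most $T/8$ iterates fail to be useful. Also $\varrho(U)=1$ with probability $e^{-1/4}>3/4$. The output is useful with probability at least $1/2$.

*Likelihood ratio.* Let $p$ and $p'$ be the densities of $X=(x^1,\dots,x^T)$ for $\mathcal I$ and $\mathcal I_c$. Put
$$v=\frac{\sqrt T}{N\sigma}=\frac{2T\sqrt d}{N},\qquad \Lambda=2v\sqrt{\ln(4/\beta)}.$$
We show that the sensitivity is $(32\sqrt T\Lambda,\beta)$, which gives the second term. If $v>1$, this follows from the projection. So assume $v\le1$.

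Under $p$,
$$\ln\frac{p}{p'}=\sum_t\frac{\langle w^t,\delta^t\rangle}{\sigma^2}+\sum_t\frac{\|\delta^t\|^2}{2\sigma^2},\qquad \delta^t=\nabla f_{\mathcal I_c}(x^t)-\nabla f_{\mathcal I}(x^t).$$
The first sum is a martingale with sub-Gaussian parameter $v^2$. The second is at most $v^2/2$. Therefore
$$|\ln(p/p')|\le v\sqrt{2\ln(4/\beta)}+v^2/2\le\Lambda$$
except with probability $\beta/2$. The same holds under $p'$.

*Coupling.* The pair $(X,Up(X))$ is uniform on the region under the graph of $p$. Couple it maximally with the corresponding pair $(X',U'p'(X'))$, and use the same random index in both runs. Except with probability $\beta$, we have $|\ln(p/p')|\le\Lambda$ at both $X$ and $X'$. There are then two cases.

- The pairs coincide. Then $X=X'$ and $|\ln U-\ln U'|\le\Lambda$, so the outputs are within $16\sqrt T\Lambda$.
- Each pair lies outside the other region. Then $U\ge p'(X)/p(X)\ge e^{-\Lambda}$, and likewise $U'\ge e^{-\Lambda}$. Both outputs have norm at most $16\sqrt T\Lambda$.

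In either case the distance is at most $32\sqrt T\Lambda$. ∎

### A.1.7. Proof of Corollary 4.7

Apply Theorem 4.4 with $n=N$, parameter $\eta/2$ and $q=\lfloor N^{\eta/2}\rfloor$. Write $\mathcal R_i=\mathcal R_{\mathcal I,i}$.

(a) For each client $i$, form a list that contains every $\omega_i^t$. For every $t$, every client $c$ and every $0\le r\le\log_2N$, add the consensus model after $r$ steps of a modified recovery on $\mathcal I_c$. This run starts at $\omega_i^t+Z$ and uses the loss of a fixed other client wherever it would use $f_i$.

Each entry of the list is computed from $\mathcal I_i$. By Theorem 4.4(ii), the probability that some client's list meets its set $\mathcal R_i$ is at most
$$N(t_u+1)\big(1+N(1+\log_2N)\big)e^{-q}\le1/N.$$
Assume this does not happen, and that soundness holds for all clients. Let $c$ minimize $U_c$.

For $t\le U_c$ and every $i$, the ball $\mathbb B(x^t,1)$ contains $\omega_i^t\notin\mathcal R_i$. By Theorem 4.4(i), $x^t$ is not useful.

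Next compare the actual recovery with the modified one for client $i$, taking $t=U_c$. Let $D$ be the average distance between corresponding local models. Initially $D\le s$. Doubly stochastic mixing does not increase $D$, and a gradient step raises it to at most $2D+1/(N-1)$. After $r$ steps, the two consensus models are within $2^r(s+2/N)$. If this is at most 1, the unit ball around the actual consensus model meets every client's list. By Theorem 4.4(i), that model is not useful.

(b) For each realization of the losses, apply (1) with $W=\mathcal R_c$, and then average. This gives $\mathbb P(\tilde x_c\in\mathcal R_c)\le e^{\epsilon-q}+\delta$. For large $N$, we have $Ne^{\epsilon-q}\le1/N$. A union bound and Theorem 4.4(i) finish the proof. ∎

### A.1.8. Proof of Theorem 4.8

Apply Theorem 4.4 with $n=N$ and $q=3N$. By part (ii), the probability that some $\mathcal L_{J,c}$ meets $\mathcal R_{J,c}$ is at most $N2^Ne^Ne^{-3N}\le e^{-N}$. Outside this event, part (i) gives the conclusion for all $J$ and $x$. ∎

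## A.2. Discussion

### A.2.1. Limitations and Future Work

The lower bounds concern constructed losses, and their constants are large. They do not show that a particular neural network behaves this way.

They also concern the worst client. An algorithm that trains on $k$ random clients has sensitivity $(0,k/N)$, which lies outside the range of Theorem 4.5.

Lemma 4.3 uses the condition $f(x)\le2$. We do not know whether the exponential bound persists if stationary points of arbitrarily large loss are accepted. It is also open whether the logarithmic factors in the exponent, or the factor $d^\eta$, can be removed.

### A.2.2. Comparison with Prior Work

TRACE-DU is the closest work. It poses the goal of controlling non-convex sensitivity from the trajectory, and it supplies the high-probability formulation and the checkpoint rule that we study.

We do not use its Theorem 4.4, which needs modification as stated. That bound is a weighted sum of distances between a client's aggregated model and the consensus model, and these distances vanish under exact averaging. Yet consider two clients with losses $(x-1)^2/2$ and $(x+1)^2/2$, started at 0. Their consensus model stays at 0, while one step by either client alone moves a distance $\gamma$.

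Corollary 4.7 applies to any sound replacement for that estimate which certifies prefixes of the trajectory, including one that knows the true distance to the retraining run.
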